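# Nearly Optimal Mistake Bounds for Every Family of Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time algorithm for learning an $n\times n$ density matrix on-line from threshold questions that it answers with a known margin $\gamma$. Weighted voting over $n$ base classifiers is the diagonal case. For every family of measurements, the algorithm makes $O((d+1)\ln(n/\gamma))$ mistakes, where $d$ is the fat-shattering dimension of the family at the same margin. It is told neither the family nor $d$. When the thresholds may vary between trials, every deterministic algorithm can be forced to make $d$ mistakes, and for some families the logarithm is needed as well. If the margin condition fails, the bound grows by a constant times the hinge loss. The algorithm is maximum entropy discrimination with an added volume term.

## 1 Introduction

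This paper concerns on-line learning of a probability distribution or, more generally, a density matrix. On trial $t$, the learner (1) is shown a *measurement* $x_t$, which is an $n\times n$ Hermitian matrix with $0\preceq x_t\preceq I$, and a threshold $b_t\in[0,1]$, (2) guesses a label, and (3) is told the label $y_t\in\{0,1\}$. A density matrix $p^*$ has margin $\gamma$ if $\operatorname{tr}(p^*x_t)\ge b_t+\gamma$ on the trials with $y_t=1$, and $\operatorname{tr}(p^*x_t)\le b_t-\gamma$ on the others. When all the matrices are diagonal, $x_t$ lists the predictions of $n$ base classifiers and $p^*$ is a weighted vote.

For voting at threshold $1/2$, Long and Wu [15] showed that the maximum entropy discrimination rule of Jaakkola, Meila and Jebara [11] makes at most $(\ln n)/(2\gamma^2)$ mistakes. Bounds of this order also hold for Winnow-type algorithms [14] and their matrix versions [25, 1]. They take no account of which measurements occur. A particular family $\mathcal X$ of measurements may allow far fewer mistakes, and one would like an efficient algorithm that exploits this whenever it is possible.

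We show that one algorithm does so for all families, up to a single logarithmic factor. Given $\gamma$, it makes
$$O\big((\mathrm{fat}_\gamma(\mathcal X)+1)\ln(n/\gamma)\big)$$
mistakes on any sequence from $\mathcal X$ on which some $p^*$ has margin $\gamma$. Here $\mathrm{fat}_\gamma$ is the ordinary, non-sequential fat-shattering dimension. In the model above, $\mathrm{fat}_\gamma(\mathcal X)$ is a lower bound even for a deterministic learner that knows $\mathcal X$ and has unlimited time, and for some families the logarithm is necessary. The algorithm also keeps the $O((\ln n)/\gamma^2)$ bound, and it tolerates noise at the price of a constant times the hinge loss. Its hypotheses are density matrices. Its time per trial is polynomial in $n$, $\ln(1/\gamma)$ and the length of the examples on which it has erred.

Consequently, for every family of measurements, the optimal mistake bound for learning a quantum state on-line is determined up to a logarithmic factor. The same holds for the deterministic oracle complexity of convex minimization over the trace-norm ball, for every bounded symmetric set of allowed subgradients. As a concrete example, rank-one measurements at margin $1/n$ can be learned with $O(n^{3/2}\ln n)$ mistakes. The general bounds for multiplicative updates and for cutting planes are both at least of order $n^2$ there.

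Maass and Turán [16] used Vaidya's cutting-plane method [26] to obtain mistake bounds governed by the linear dimension. The second-order perceptron [6] adapts to the spectrum of the data in Euclidean geometry. Hazan, Kale and Shalev-Shwartz [10] obtained nearly optimal regret for predicting matrix entries, and Bansal and Liu [4] study on-line state learning under structural assumptions. Halving over a cover [2] gives a bound in terms of the fat-shattering dimension, but it is inefficient and its bound grows with the number of possible measurements. For voting, this dimension was estimated by Alon, Gonen, Hazan and Moran [3] and related to sample complexity by da Cunha, Larsen and Zou [7]. Closest in spirit are Bullins, Guzmán, Martínez-Rubio and Molina [5], who use the *sequential* fat-shattering dimension to beat mirror descent for $\ell_q$-Lipschitz functions on $\ell_p$ balls. Martínez-Rubio and Guzmán [17] give efficient algorithms for those pairs of norms. Our theorem applies to arbitrary unknown sets of noncommuting matrices.

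Several ingredients are borrowed. Log-determinant potentials come from [24, 26], and were added to a regularized objective by Jézéquel, Ostrovskii and Gaillard [12]. Replacing weights by leverage scores is a classical step in optimal design [21]. Nikolov [18] used restricted invertibility to turn weighted spectra into combinatorial lower bounds.

The proof follows the plan of [15]: each mistake raises the minimum of a convex function, and the target bounds that minimum from above. Entropy alone gains only about $\gamma^2$ per mistake. We add a log-determinant that measures how tightly the past constraints confine the hypothesis. If a mistake can be corrected only by a long move, convexity makes the move expensive. If a short move suffices, the new constraint has high leverage and the determinant grows. Either way the gain is a constant. The difficulty is that the determinant must be taken in the local geometry of the entropy, and it depends concavely on that geometry. An inner maximization limits this concavity to an amount that the entropy can absorb.

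Maximum entropy and cutting planes thus appear as two ends of one method, whose cost is set by the fat-shattering dimension.

## 2 Preliminaries

Throughout, $n\ge2$ and $0<\gamma\le1$. Let $\mathcal S$ be either the real diagonal $n\times n$ matrices or all Hermitian $n\times n$ matrices; the proofs cover both cases. Write $a\cdot p=\operatorname{tr}(ap)$ and $\mathcal D=\{p\in\mathcal S:p\succeq0,\ \operatorname{tr}p=1\}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

### 2.1 Margins and shattering

The *signed example* of trial $t$ is $a=(2y_t-1)(x_t-b_tI)$, so $\|a\|\le1$. A hypothesis $p\in\mathcal D$ predicts 1 exactly when $p\cdot x_t\ge b_t$. Hence a mistake implies $a\cdot p\le0$. The *hinge loss* $L(p^*)$ is the sum over trials of $\max\{0,1-a\cdot p^*/\gamma\}$. It is zero if $p^*$ has margin $\gamma$.

Matrices $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are thresholds $b_1,\dots,b_d$ at which each of the $2^d$ labelings is achieved with margin $\gamma$ by some $p\in\mathcal D$. The largest such $d$ for members of $\mathcal X$ is $\mathrm{fat}_\gamma(\mathcal X)$ [13]. Negating members or adding multiples of $I$ to them does not affect shattering.

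An adversary that presents a shattered set forces $\mathrm{fat}_\gamma(\mathcal X)$ mistakes from any deterministic learner. It forces half as many in expectation from a randomized learner.

For base classifiers closed under complementation, the adversary can keep all thresholds at $1/2$, as in [15]. To realize a labeling, average its weighting with the complement of the weighting for the opposite labeling.

### 2.2 Entropy and relative entropy

Let $H(p)=-\operatorname{tr}(p\ln p)$ and $D(p'\|p)=\operatorname{tr}p'(\ln p'-\ln p)$. The following facts are standard.

**Lemma 1** *If $p,p'\in\mathcal D$ and $p\succ0$, then $D(p'\|p)\ge\|\sqrt{p'}-\sqrt p\|_F^2\ge\frac14\|p'-p\|_1^2$.*

**Proof**: Expand both sides of the first inequality in the eigenbases of $p$ and $p'$, and use $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. For the second, put $h=\sqrt{p'}-\sqrt p$ and apply Cauchy–Schwarz to $p'-p=\sqrt{p'}\,h+h\sqrt p$. ∎

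### 2.3 Determinants

Let $\Gamma\succeq0$ be a real $m\times m$ matrix, let $u$ be a positive vector, and let $U=\operatorname{diag}(u)$. Define
$$N=I+U^{1/2}\Gamma U^{1/2},\qquad Z=(U^{-1}+\Gamma)^{-1},\qquad \sigma_i=1-(N^{-1})_{ii}.$$
The gradient of $\ln\det N$ in $\Gamma$ is $Z$, and its derivative in $\ln u_i$ is the *leverage* $\sigma_i$. We have $0\le\sigma_i<1$, and $\sigma_i>0$ whenever $\Gamma_{ii}>0$.

**Lemma 2** *Let $B,E$ be real matrices of the same size. Let $\Gamma=BB^T$ and $\Gamma'=(B+E)(B+E)^T+EE^T$, and compute $Z,\sigma$ from $\Gamma,u$. For every positive $\tilde u$,*
$$\ln\frac{\det(I+\tilde U\Gamma')}{\det(I+U\Gamma)}\ge\sum_i\sigma_i\ln\frac{\tilde u_i}{u_i}+2\operatorname{tr}(ZEB^T)-2\operatorname{tr}(ZEE^T).$$

**Proof**: Expand in principal minors:
$$\det(I+U\Gamma)=\sum_{J\subseteq\{1,\dots,m\}}\Big(\prod_{i\in J}u_i\Big)\det\Gamma_J.\qquad(1)$$
Draw $J$ with probability proportional to its term. Differentiating in $\ln u_i$ gives $\Pr(i\in J)=\sigma_i$. By Jensen's inequality, the left side of the lemma is at least
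$$\sum_i\sigma_i\ln(\tilde u_i/u_i)+\mathbb E\ln(\det\Gamma'_J/\det\Gamma_J).$$

Fix $J$ with $\det\Gamma_J>0$, and let $B_J,E_J$ consist of the rows in $J$. Put $Q=\Gamma_J^{-1/2}B_J$, $X=\Gamma_J^{-1/2}E_J$, $Y=XQ^T$ and $T=I+2Y$. Since $Q$ has orthonormal rows,
$$\Gamma_J^{-1/2}\Gamma'_J\Gamma_J^{-1/2}=I+Y+Y^T+2XX^T\succeq I+Y+Y^T+2YY^T=\tfrac12(I+TT^T).$$
For $s\ge0$ and $x=s-1$, we have
$$\ln\tfrac{1+s^2}2=\ln(1+x+\tfrac{x^2}2)\ge x-\tfrac{x^2}2=2s-\tfrac{s^2}2-\tfrac32.$$
Sum this over the singular values of $T$, whose total is at least $\operatorname{tr}T$. This gives
$$\ln\frac{\det\Gamma'_J}{\det\Gamma_J}\ge2\operatorname{tr}T-\tfrac12\|T\|_F^2-\tfrac32|J|=2\operatorname{tr}Y-2\|Y\|_F^2\ge2\operatorname{tr}Y-2\|X\|_F^2.$$

Now replace $B$ by $B+\epsilon E$ in (1) and differentiate at $\epsilon=0$. Terms with $\det\Gamma_J=0$ are at a minimum and contribute nothing, so $\mathbb E\operatorname{tr}Y=\operatorname{tr}(ZEB^T)$. If instead we replace $\Gamma$ by $\Gamma+\epsilon EE^T$, those terms have nonnegative derivative, so $\mathbb E\|X\|_F^2\le\operatorname{tr}(ZEE^T)$. ∎

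For a list $a_1,\dots,a_m\in\mathcal S$ and $w\in\mathcal S$, define
$$\Gamma(w)_{ij}=\operatorname{Re}\operatorname{tr}(a_iwa_j).$$
This is linear in $w$. For $w\succeq0$ it is the Gram matrix of the $a_i\sqrt w$, viewed as real vectors. Let $G(u,w)=\ln\det(I+U\Gamma(w))$. The function $G$ is nondecreasing in $u$ and concave in $w$. Its gradient in $w$ is $K=\sum_{i,j}Z_{ij}a_ia_j\succeq0$, and $K\cdot w=\sum_i\sigma_i$.

### 2.4 Effective dimension

If $M\succeq0$ has eigenvalues $\nu_j$, let $\operatorname{ed}(M)=\sum_j\nu_j/(1+\nu_j)$. This is a concave function of $M$, and $\operatorname{ed}(cM)\le\max\{1,c\}\operatorname{ed}(M)$. By interlacing of singular values, a rank-$k$ change in $B$ changes $\operatorname{ed}(BB^T)$ by at most $k$.

For a list $a_1,\dots,a_m$ with nonnegative weights $\alpha$, let
$$e_\gamma(\alpha)=\max_{\beta\in\mathcal D}\ \operatorname{ed}\big(\gamma^{-2}\operatorname{diag}(\alpha)^{1/2}\,\Gamma(\beta)\operatorname{diag}(\alpha)^{1/2}\big).$$
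For $\mathcal A\subseteq\mathcal S$, let $R_\gamma(\mathcal A)$ be the supremum of $e_\gamma(\alpha)$ over finite lists from $\mathcal A$ and weights with $\sum_i\alpha_i\le1$. For $c\ge1$ we have $R_{\gamma/c}\le c^2R_\gamma$. If the members of $\mathcal A$ have norm at most 1, the matrix inside $\operatorname{ed}$ has trace at most $\gamma^{-2}$, so $R_\gamma\le\gamma^{-2}$.

We use the restricted invertibility theorem in the following form.

**Lemma 3 ([22], Theorem 2 with $\epsilon=1/2$)** *A real matrix $M$ with $m$ columns and $\|M\|\le1$ has a set $J$ of at least $\lfloor\|M\|_F^2/4\rfloor$ columns such that $\|Mc\|_2^2\ge\|M\|_F^2\|c\|_2^2/(4m)$ for all $c$ supported on $J$.*

**Lemma 4** $R_\gamma(\mathcal A)\le512\,\mathrm{fat}_\gamma(\mathcal A)+65$.

**Proof**: Fix a list and weights $\alpha$. By scaling $\alpha$ up, approximating by rationals and repeating members, we may assume $\alpha_i=1/m$. Let $\beta$ attain $e_\gamma(\alpha)$, and put $v_i=(a_i-(a_i\cdot\beta)I)\sqrt\beta$.

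Take the matrix with columns $v_i/(\gamma\sqrt m)$, and let $M$ be obtained by lowering to 1 all singular values above 1. Centering the $a_i$ is a rank-one change, so $R':=\|M\|_F^2\ge e_\gamma(\alpha)-1$. Let $k=\lfloor R'/64\rfloor$. It suffices to show $\mathrm{fat}_\gamma(\mathcal A)\ge k/8$, and we may assume $k\ge1$.

Keep $k$ of the columns given by Lemma 3, and number them $1,\dots,k$. For all $c\in\mathbb R^k$,
$$\Big\|\sum_ic_iv_i\Big\|_F^2\ge\gamma^2R'\|c\|_2^2/4\ge16\gamma^2\|c\|_1^2.$$
The left side is the variance of a distribution on the eigenvalues of $\sum_ic_ia_i$. So the largest and smallest eigenvalues differ by at least $8\gamma\|c\|_1$. This difference is the support function of $P-P$, where $P=\{(a_i\cdot p)_{i\le k}:p\in\mathcal D\}$ is convex. Thus $P-P\supseteq4Q$ for $Q=[-2\gamma,2\gamma]^k$.

We next average in the manner of [19]. For $v\in Q$, write $4v=z_1-z_2$ with $z_1,z_2\in P$. Then $\frac34P+\frac14z_1\subseteq P\cap(P+v)$. Therefore
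$$\int_P\operatorname{vol}(P\cap(z+Q))\,dz=\int_Q\operatorname{vol}(P\cap(P+v))\,dv\ge(3/4)^k\operatorname{vol}(P)\operatorname{vol}(Q).$$
So $P$ fills at least a fraction $(3/4)^k$ of some translate of $Q$. Up to a null set, that translate is partitioned into sets $z+\{0,2\gamma\}^k$. One of these has at least $(3/2)^k$ points in $P$. Since $3/2>(8e)^{1/8}$, Sauer's lemma [20] gives more than $k/8$ coordinates on which these points take all patterns. The corresponding $a_i$ are $\gamma$-shattered. ∎

## 3 Maximum Entropy with Volume

We now define $\mathrm{VME}_\gamma$ ("volumetric maximum entropy"). It stores an integer $r$, initially 1. It also stores a list $a_1,\dots,a_m$ of nonzero signed examples with positive weights $\omega_i$, initially empty. Put $\lambda=4r$, $\eta=1/1250$ and $\phi(\xi)=\xi-\ln(1+\xi)$.

Let $C$ be the set of pairs $\theta=(p,\xi)\in\mathcal D\times[0,3/\gamma]^m$ that satisfy the soft margin constraints $a_i\cdot p\ge\gamma(1-\xi_i)$. On $C$, define
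$$s_i(\theta)=a_i\cdot p+2\gamma\xi_i,\qquad u_i(\theta)=\frac{\omega_i}{(\lambda s_i(\theta))^2}.$$
Note that $\gamma(1+\xi_i)\le s_i\le7$. The volume term and the objective are
$$V(\theta)=\max_{q\in\mathcal S,\ q\succeq0}\big\{G(u(\theta),\lambda p+q)-\operatorname{tr}q\big\},$$
$$F(\theta)=5\lambda(\ln n-H(p))+V(\theta)+8\sum_i\phi(\xi_i)-\sum_i\omega_i.$$

The maximum is attained because $G$ grows logarithmically in $q$. Since $\ln\det$ is strictly concave, all maximizers give the same matrix $N$. They therefore give the same $K$ and the same leverages $\sigma_i(\theta)$. Optimality of $q$ implies
$$0\preceq K\preceq I,\qquad\operatorname{tr}q=K\cdot q\le\sum_i\sigma_i\le m.\qquad(2)$$
By Danskin's theorem [8], $V$ is differentiable, with
$$\nabla V(\theta)\cdot(\theta'-\theta)=\lambda K\cdot(p'-p)-2\sum_i\sigma_i\Big(\frac{s_i(\theta')}{s_i(\theta)}-1\Big).\qquad(3)$$
This derivative is bounded on $C$. At a singular $p$, the entropy has infinite slope toward the point $(I/n,(3/\gamma)\mathbf 1)\in C$. So a minimizer of $F$ has $p\succ0$. Inequality (4) below shows that it is unique.

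On trial $t$, with $\theta=(p,\xi)$ the minimizer of $F$ over $C$, the algorithm does the following.

- It predicts with a hypothesis $p_t\in\mathcal D$ satisfying $\|p_t-p\|_1\le\gamma/2$.
- After a mistake with signed example $a\ne0$, it replaces the weights by numbers $\omega'_i\ge\sigma_i(\theta)$ with $\sum_i(\omega'_i-\sigma_i(\theta))\le\eta/4$. It appends $a$ with weight $\eta$.
- After such an update, it estimates $e_\gamma(\omega/(3r))$ for the new list to within $1/4$. If the estimate exceeds $r-1/4$, it doubles $r$ and empties the list.

Section 5 shows how to meet these tolerances in polynomial time. Our main theorem bounds the mistakes of this algorithm.

**Theorem 5** *Run $\mathrm{VME}_\gamma$ on any sequence of trials with measurements in $\mathcal X$. Let $\mathcal A$ be the set of signed examples on which it errs, and let $R=R_\gamma(\mathcal A)+1$. For every $p^*\in\mathcal D$, the number of mistakes is*
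$$O\Big(R\ln n+R\ln\Big(1+\frac1{R\gamma^2}\Big)+L(p^*)\Big).$$
*In particular, it is*
$$O\Big(\min\Big\{(\mathrm{fat}_\gamma(\mathcal X)+1)\ln\frac n\gamma,\ \frac{\ln n}{\gamma^2}\Big\}+L(p^*)\Big).$$
*The implied constants are absolute.*

The constants are large, and we have not tried to reduce them. The proof uses three lemmas. The first plays the role that the Pythagorean inequality plays in [15].

Let $\theta=(p,\xi)$ and $\theta'=(p',\xi')$ be in $C$, with $p\succ0$. Let $q$ attain $V(\theta)$, and write $\sigma_i=\sigma_i(\theta)$, $s_i=s_i(\theta)$ and $s'_i=s_i(\theta')$. Define
$$h=\sqrt{p'}-\sqrt p,\qquad q'=q+\lambda h^2,\qquad w'=\lambda p'+q',\qquad\bar s_i=\max\{s'_i,s_i/5\},$$
$$\rho=\lambda\|h\|_F^2+\frac1{25}\sum_i\frac{\sigma_i(s'_i-s_i)^2+4\gamma^2(\xi'_i-\xi_i)^2}{\bar s_i^{\,2}}.$$

**Lemma 6** *For positive $\tilde\omega$, let $\tilde u_i=\tilde\omega_i/(\lambda\bar s_i)^2$ and*
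$$\tilde F=5\lambda(\ln n-H(p'))+G(\tilde u,w')-\operatorname{tr}q'+8\sum_i\phi(\xi'_i)-\sum_i\tilde\omega_i.$$
*Then*
$$\tilde F\ge F(\theta)+\nabla F(\theta)\cdot(\theta'-\theta)+\rho+\sum_i\Big(\sigma_i\ln\frac{\tilde\omega_i}{\omega_i}-\tilde\omega_i+\omega_i\Big).$$

**Proof**: Apply Lemma 2 with the rows of $B$ equal to $(\sqrt\lambda\,a_i\sqrt p,\ a_i\sqrt q)$ and the rows of $E$ equal to $(\sqrt\lambda\,a_ih,\ 0)$. Then $BB^T=\Gamma(\lambda p+q)$ and $\Gamma'=\Gamma(w')$. Also,
$$\operatorname{tr}(ZEE^T)=\lambda K\cdot h^2,\qquad2\operatorname{tr}(ZEB^T)=\lambda K\cdot(p'-p)-\lambda K\cdot h^2.$$
Using $K\preceq I$ and $\operatorname{tr}q'=\operatorname{tr}q+\lambda\|h\|_F^2$, we obtain
$$G(\tilde u,w')-\operatorname{tr}q'\ge V(\theta)+\lambda K\cdot(p'-p)-4\lambda\|h\|_F^2+\sum_i\sigma_i\Big(\ln\frac{\tilde\omega_i}{\omega_i}-2\ln\frac{\bar s_i}{s_i}\Big).$$

For $z>0$ and $\bar z=\max\{z,1/5\}$,
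$$z-1-\ln z\ \ge\ z-1-\ln\bar z\ \ge\ \frac{(z-1)^2}{50\bar z^2}.$$
For $z\ge1/5$ this follows from Taylor's theorem and $\max\{z,1\}\le5z$. For $z<1/5$ it follows from $\ln5-1>1/2$.

We now compare each remaining term with its linearization at $\theta$.

- Take $z=s'_i/s_i$. Then $-2\sigma_i\ln(\bar s_i/s_i)$ exceeds the corresponding term of (3) by at least $\sigma_i(s'_i-s_i)^2/(25\bar s_i^{\,2})$.
- Take $z=(1+\xi'_i)/(1+\xi_i)$, for which $\gamma(1+\xi_i)\bar z\le\bar s_i$. Then $8\phi(\xi'_i)$ exceeds its linearization by $8(z-1-\ln z)\ge4\gamma^2(\xi'_i-\xi_i)^2/(25\bar s_i^{\,2})$.
- By Lemma 1, $-5\lambda H(p')$ exceeds its linearization by $5\lambda D(p'\|p)\ge5\lambda\|h\|_F^2$.

Adding these inequalities proves the lemma. ∎

If $\tilde\omega=\omega$, then $\tilde u\le u(\theta')$, so $F(\theta')\ge\tilde F$. Hence
$$F(\theta')\ge F(\theta)+\nabla F(\theta)\cdot(\theta'-\theta)+\rho.\qquad(4)$$
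In particular, by continuity, $F$ is convex on $C$.

**Lemma 7** *Each update, before any doubling of $r$, increases $\min F$ by at least $\eta/2$.*

**Proof**: Let $\theta$ be the old minimizer and $a$ the new signed example. Since $a\cdot p_t\le0$, we have $a\cdot p\le\gamma/2$. A point of the new feasible set consists of some $\theta'\in C$ and a slack $\zeta\ge0$ with $a\cdot p'\ge\gamma(1-\zeta)$. Let $F'$ be the new objective at this point. Put $\Delta=p'-p$, $s=a\cdot p'+2\gamma\zeta$ and $v=\eta/(\lambda s)^2$.

Use Lemma 6 with $\tilde\omega=\sigma$, which is positive because $p\succ0$ and $a_i\ne0$. The gradient term is nonnegative by optimality of $\theta$. Each term $\sigma_i\ln(\sigma_i/\omega_i)-\sigma_i+\omega_i$ is also nonnegative. So $\tilde F\ge F(\theta)+\rho$.

To bound the new volume term from below, choose $q'$ in the maximum, and lower the first $m$ entries of $u$ to $\tilde u$. By the Schur complement formula, including $a$ multiplies the determinant by $1+vS$, where
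$$S=\min_{c\in\mathbb R^m}\Big\{\Big\|\Big(a-\sum_ic_ia_i\Big)\sqrt{w'}\Big\|_F^2+\sum_i\frac{c_i^2}{\tilde u_i}\Big\}.$$
The new weights total at most $\sum_i\sigma_i+5\eta/4$. Therefore
$$F'\ge F(\theta)+\rho+\ln(1+vS)+8\phi(\zeta)-5\eta/4.\qquad(5)$$
If $\zeta\ge1/4$, then $8\phi(\zeta)>1/5$ and we are done. So assume $\zeta<1/4$. Then $a\cdot\Delta\ge\gamma/4$, and $s\le\gamma+a\cdot\Delta\le5\,a\cdot\Delta$.

Let $c$ attain $S$, and put $y=a-\sum_ic_ia_i$. We have $\Delta=\sqrt{p'}\,h+h\sqrt{p'}-h^2$ and $w'\succeq\lambda(p'+h^2)$. Thus
$$|y\cdot\Delta|\le\big(2\|y\sqrt{p'}\|_F+\|yh\|_F\big)\|h\|_F\le\sqrt{5/\lambda}\ \|h\|_F\,\|y\sqrt{w'}\|_F.$$
Applying Cauchy–Schwarz to $a\cdot\Delta=y\cdot\Delta+\sum_ic_i\,a_i\cdot\Delta$ gives
$$(a\cdot\Delta)^2\le\frac S{\lambda^2}\Big(5\lambda\|h\|_F^2+\sum_i\frac{\sigma_i(a_i\cdot\Delta)^2}{\bar s_i^{\,2}}\Big)\le\frac{50\rho S}{\lambda^2}.$$
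The last step uses $a_i\cdot\Delta=(s'_i-s_i)-2\gamma(\xi'_i-\xi_i)$ and $\sigma_i\le1$.

It follows that $\rho>0$ and $vS\ge\eta/(1250\rho)=\eta^2/\rho$. Hence
$$\rho+\ln(1+vS)\ge\rho+\frac{\eta^2}{\rho+\eta^2}\ge2\eta-\eta^2.$$
By (5), $F'-F(\theta)\ge3\eta/4-\eta^2\ge\eta/2$. ∎

**Lemma 8** *Suppose $\sum_i\omega_i\le3r$ and $e_\gamma(\omega/(3r))\le r$. Then every $\theta\in C$ satisfies*
$$\sum_i\sigma_i(\theta)\le r\qquad\text{and}\qquad V(\theta)\le r+r\ln\Big(1+\frac1{r\gamma^2}\Big).$$

**Proof**: Let $q$ attain $V(\theta)$, and put $w=\lambda p+q$. Let $\nu_j$ be the eigenvalues of the matrix in the definition of $e_\gamma$, for $\alpha=\omega/(3r)$ and $\beta=w/\operatorname{tr}w$. Then $\sum_j\nu_j/(1+\nu_j)\le r$ and $\sum_j\nu_j\le\gamma^{-2}$.

Since $s_i\ge\gamma$, the ordered eigenvalues of $N-I$ are at most $c\nu_j$, where $c=3\operatorname{tr}w/(16r)$. So $\sum_i\sigma_i=\operatorname{ed}(N-I)\le r\max\{1,c\}$. By (2), $\operatorname{tr}w\le4r+r\max\{1,c\}$. If $c>1$, this would give $c\le\frac3{16}(4+c)$, which is false. Thus $c\le1$, and the first claim follows.

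It also follows that $V(\theta)\le\sum_j\ln(1+\nu_j)$. For any $\kappa>0$ and $\nu\ge0$,
$$\ln(1+\nu)\le\frac\nu{1+\nu}\big(1+\ln(1+\nu)\big)\le\frac\nu{1+\nu}\ln\kappa+\frac\nu\kappa.$$
Summing with $\kappa=1+1/(r\gamma^2)$ gives the second claim. ∎

**Proof of Theorem 5**: Mistakes with $a=0$ each contribute 1 to $L(p^*)$, so we need only count updates.

The hypotheses of Lemma 8 hold at the start of every trial, by induction. Indeed, after an update the weights total at most $r+5\eta/4\le3r$. Then either the test confirms $e_\gamma(\omega/(3r))\le r$, or the list is emptied. A doubling occurs only if $R_\gamma(\mathcal A)>r-1/2$, so $r\le2R$ always.

Consider the trials that use a given $r$, and let $L_r$ be the hinge loss of $p^*$ on them. For the empty list, $\min F=0$. When the list has length $m$, Lemma 7 gives $\min F\ge m/2500$.

On the other hand, let $\xi^*_i=\max\{0,1-a_i\cdot p^*/\gamma\}$. Then $(p^*,\xi^*)\in C$. Evaluating $F$ there and using Lemma 8 shows that, at the start of each of these trials,
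$$\frac m{2500}\le20r\ln n+r+r\ln\Big(1+\frac1{r\gamma^2}\Big)+8L_r.$$
The number of updates with this $r$ is at most one more than the largest such $m$.

Now sum over the powers of two $r\le2R$. We have
$$\ln\Big(1+\frac1{r\gamma^2}\Big)\le\ln\frac{2R}r+\ln\Big(1+\frac1{R\gamma^2}\Big),$$
and both $\sum r$ and $\sum r\ln(2R/r)$ are $O(R)$. This proves the first bound. The second follows from Lemma 4, from $R\le2/\gamma^2$, and from $R\ln(1+1/(R\gamma^2))\le\gamma^{-2}$. ∎

The only facts used about the signed example of a mistake were $\|a\|\le1$ and $a\cdot p_t\le0$. So the first bound also limits the number of updates when the algorithm is fed arbitrary matrices with these two properties.

## 4 Maximum Entropy for Particular Problems

We first check that the logarithm in Theorem 5 cannot be removed, even for voting at threshold $1/2$.

**Proposition 9** *Let $k$ be odd, let $2^\ell\ge2k$, and put $\gamma=1/(2k)$ and $n=2k2^\ell$. There is a set $\mathcal X\subseteq\{0,1\}^n$ with $\mathrm{fat}_\gamma(\mathcal X)\le k+1$ on which every deterministic learner can be forced to make $(k/3)\log_2(n/\gamma)$ mistakes, at threshold $1/2$ and with margin $\gamma$.*

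**Proof**: Index the instances by $j\in\{1,\dots,n/2\}$. The base classifiers are the indicators of $j\ge i$ and of $j<i$, for $i\le n/2$. Every weighted vote has total variation at most 1 as a function of $j$. If $d$ instances are shattered, the difference of the votes for the two alternating labelings has variation at least $4\gamma(d-1)$. Hence $d\le k+1$.

Divide the indices into $k$ consecutive blocks of length $2^\ell$, and choose $i_l$ in block $l$. Put weight $1/k$ on the indicator of $j\ge i_l$ for odd $l$, and on that of $j<i_l$ for even $l$. This vote equals $1/2\pm\gamma$, with the sign determined by the parity of $|\{l:i_l\le j\}|$. Bisection forces $\ell$ mistakes in each block. Finally, $n/\gamma\le2^{3\ell}$. ∎

For base classifiers that are closed under complementation and have fixed VC dimension $v\ge2$, we have $\mathrm{fat}_\gamma=O(\gamma^{-2v/(v+1)})$ [3]. On sequences with margin $\gamma$, Theorem 5 then gives $O(\gamma^{-2v/(v+1)}\ln(n/\gamma))$ mistakes.

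If the threshold is fixed and the class is not closed under complementation, the upper bound still holds but need not be nearly optimal. In particular, we do not recover the bound for disjunctions in [15].

Here is a noncommutative example. It covers all rank-one measurements.

**Corollary 10** *If $\|x_t\|_F\le1$ for all $t$, then $\mathrm{VME}_\gamma$ makes $O\big((\sqrt n/\gamma)\ln(n/\gamma)+L(p^*)\big)$ mistakes, for every $p^*\in\mathcal D$.*

**Proof**: Fix $\beta\in\mathcal D$, and let $k=\lfloor1/(\gamma\sqrt n)\rfloor$. Let $\Pi$ project onto the top $\min\{k,n\}$ eigenvectors of $\beta$. The matrices $x\sqrt\beta\,\Pi-b\sqrt\beta$ lie in a real space of dimension at most $2kn+1$. The remainders satisfy $\|x\sqrt\beta\,(I-\Pi)\|_F^2\le1/(k+1)$. So
$$R_\gamma(\mathcal A)\le2kn+1+\frac1{(k+1)\gamma^2}\le\frac{3\sqrt n}\gamma+1,$$
and Theorem 5 applies. ∎

In the model of Aaronson et al. [1], the learner holds a state $p_t$ and is shown a measurement $x_t$. It then receives a number within $\epsilon/3$ of $p^*\cdot x_t$. It errs if $|(p_t-p^*)\cdot x_t|>\epsilon$.

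**Corollary 11** *Let $0<\epsilon\le1/2$. For every family $\mathcal X$, the optimal deterministic mistake bound in this model is at least $\mathrm{fat}_{2\epsilon}(\mathcal X)$ and at most $O((\mathrm{fat}_{2\epsilon}(\mathcal X)+1)\ln(n/\epsilon))$. One polynomial-time algorithm achieves the upper bound for all $\mathcal X$.*

**Proof**: Run $\mathrm{VME}_{\epsilon/3}$. Update whenever the feedback differs from $p_t\cdot x_t$ by more than $2\epsilon/3$, which happens on every error. Use $a=\pm(x_t-(p_t\cdot x_t)I)$, with the plus sign if the feedback is larger. Then $a\cdot p_t=0$ and $a\cdot p^*\ge\epsilon/3$. Now apply Theorem 5, the inequality $R_{\epsilon/3}\le36R_{2\epsilon}$, and Lemma 4.

For the lower bound, take a $2\epsilon$-shattered set with thresholds $b_i$. The achievable vectors $(p\cdot x_i-b_i)_i$ form a compact convex set whose support function is at least $2\epsilon\|\cdot\|_1$. This set therefore contains $\{-2\epsilon,2\epsilon\}^d$. The adversary reveals whichever of $b_i\pm2\epsilon$ is farther from the prediction. ∎

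Next, let $\mathcal G=-\mathcal G\subseteq\mathcal S$ be a set of matrices of norm at most 1. Consider minimizing a convex function $f$ over $\{w\in\mathcal S:\|w\|_1\le1\}$. An oracle returns the value of $f$ at a query point, together with a subgradient in $\mathcal G$. For $0<\epsilon\le1$, let $d_\epsilon$ be the largest $d$ for which some $g_1,\dots,g_d\in\mathcal G$ satisfy $\|\sum_ic_ig_i\|\ge\epsilon\|c\|_1$ for all $c$.

**Corollary 12** *One deterministic polynomial-time method, which does not depend on $\mathcal G$, queries a point with error below $\epsilon$ within $O((d_\epsilon+1)\ln(n/\epsilon))$ queries. No deterministic method is guaranteed to do so within $d_\epsilon$ queries.*

**Proof**: Work in dimension $2n$, and write $\hat g=g\oplus(-g)$. The difference of the two diagonal blocks of a density matrix $p$ is a point $w$ of the ball with $\hat g\cdot p=g\cdot w$, and every point of the ball arises in this way. Comparing support functions, as in the last proof, gives $\mathrm{fat}_\epsilon(\{\hat g:g\in\mathcal G\})=d_\epsilon$.

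Run $\mathrm{VME}_{\epsilon/2}$, and query the point $w_t$ given by $p_t$. On receiving $g$, update with $a=((g\cdot w_t)I-\hat g)/2$, so that $a\cdot p_t=0$. Let $p^*$ represent a minimizer. As long as $f(w_t)\ge\min f+\epsilon$, convexity gives $a\cdot p^*\ge\epsilon/2$. Theorem 5 and Lemma 4 bound the number of such steps.

The lower bound is the usual resisting oracle (see [23]). At query $j\le d_\epsilon$, choose among the unused members of $g_1,\dots,g_{d_\epsilon}$ one that maximizes $|g\cdot w_j|$. Change its sign if necessary so that $g\cdot w_j\ge0$, and call it $g'_j$. Answer according to $\max_{i\le j}g'_i\cdot w$. All answers are consistent with $f(w)=\max_{i\le d_\epsilon}g'_i\cdot w$. This function is nonnegative at every query, while $\min f\le-\epsilon$ by the minimax theorem. ∎

## 5 Computing the hypotheses

It remains to meet the tolerances in the definition of the algorithm. We assume that $\gamma$, the thresholds, and the real and imaginary parts of all entries are rational. Note that $n$ is the dimension of the matrices, which for quantum states is exponential in the number of qubits.

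**Proposition 13** *A trial of $\mathrm{VME}_\gamma$ can be carried out deterministically in time polynomial in $n$ and in the bit length of $\gamma$, the current example and the stored examples.*

**Proof**: The ellipsoid method minimizes a bounded convex function to accuracy $\delta$ over a convex body with known inner and outer balls, given approximate evaluation and membership tests. Its running time is polynomial in the dimension and in the logarithms of $1/\delta$, the radii and the bound on the function [9, Section 4.3].

Both $e_\gamma$ and $V(\theta)$ are maxima of explicit concave functions, the latter over $\{q\succeq0:\operatorname{tr}q\le m\}$ by (2). So both can be evaluated. By (4), $F$ is convex. Within its affine hull, $C$ contains a ball of radius $1/(2n)$ around $(I/n,(5/(2\gamma))\mathbf 1)$. Hence we can compute a $\delta$-minimizer $\hat\theta=(\hat p,\hat\xi)\in C$, and a $\delta$-maximizer $\hat q$ for $V(\hat\theta)$.

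Let $\theta$ be the exact minimizer, and let $q$ attain $V(\theta)$. By (4), Lemma 1 and $\bar s_i\le7$,
$$\|\hat p-p\|_1\le2\sqrt\delta,\qquad\|\hat\xi-\xi\|_2\le18\sqrt\delta/\gamma.$$

Write "poly" for a polynomial in $n$, $m$ and $1/\gamma$. We have $s_i\ge\gamma$, $\omega_i\le2$ and $r\le4/\gamma^2$. So on the sets considered, the matrix $N=N(\theta,q)$ satisfies $I\preceq N\preceq\mathrm{poly}\cdot I$ and is poly-Lipschitz in $\theta$. Thus $\hat q$ is within $\mathrm{poly}\cdot\sqrt\delta$ of optimal for $V(\theta)$.

On these matrices, $\ln\det$ is strongly concave with modulus $1/\mathrm{poly}$. It follows that
$$\|N(\hat\theta,\hat q)-N(\theta,q)\|_F\le\mathrm{poly}\cdot\delta^{1/4}.$$
The same bound holds for the error in the leverages $\hat\sigma_i$ computed from $N(\hat\theta,\hat q)$.

Choose $\delta=1/\mathrm{poly}$ so that $\|\hat p-p\|_1\le\gamma/2$ and $|\hat\sigma_i-\sigma_i|\le\tau:=\eta/(12m)$. Take $p_t=\hat p$, and let $\omega'_i$ be $\hat\sigma_i+\tau$ rounded up to a multiple of $\tau$. Then $\sigma_i\le\omega'_i\le\sigma_i+3\tau$, as required, and each weight has $O(\log(m+1))$ bits. When the list is empty, take $p_t=I/n$. ∎

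## References

[1] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

[3] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *TheoretiCS*, 2, 2023.

[4] A. Bansal and J. Liu. Online learning of quantum states under structure. arXiv:2608.05740, 2026.

[5] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[6] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 34(3):640–668, 2005.

[7] A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

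[8] J. M. Danskin. *The Theory of Max-Min*. Springer, 1967.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[11] T. Jaakkola, M. Meila, and T. Jebara. Maximum entropy discrimination. *NIPS*, 1999.

[12] R. Jézéquel, D. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

[13] M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48(3):464–497, 1994.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[15] P. M. Long and X. Wu. Mistake bounds for maximum entropy discrimination. *NIPS*, 2004.

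[16] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press, 1994.

[17] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[18] A. Nikolov. An improved private mechanism for small databases. *ICALP*, 2015.

[19] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 8:220–233, 1957.

[20] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13:145–147, 1972.

[21] S. D. Silvey, D. M. Titterington, and B. Torsney. An algorithm for optimal designs on a finite design space. *Communications in Statistics A*, 7:1379–1389, 1978.

[22] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190:83–91, 2012.

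[23] N. Srebro and K. Sridharan. On convex optimization, fat shattering and learning. Manuscript, 2012.

[24] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37:226–230, 1988.

[25] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018, 2005.

[26] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
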